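# Symmetry Breaking for Chordal Markov Networks via Maximum Cardinality Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the symmetry breaking theorem of Rantanen, Hyttinen and Järvisalo, which says that every decomposable DAG is equivalent to one that respects the preferred vertex order. The required DAG is obtained from a single maximum cardinality search in which ties go to the smallest index. The tie-breaking rule excludes all violations at once, and an induction that deletes a sink shows that the result is decomposable. The proof is self-contained and uses neither clique trees nor chordless paths. It also gives a slightly stronger conclusion than the original theorem.

## 1 Introduction

A chordal Markov network can be represented by a directed acyclic graph (DAG) without immoralities, called a decomposable DAG. This makes methods for Bayesian networks available for chordal Markov network structure learning (CMSL). However, one network may have exponentially many such representations, so an exact search needs a rule that discards redundant DAGs without losing any network.

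For Bayesian networks, van Beek and Hoffmann [10] obtained such a rule from the covered edges of Chickering [3]. For CMSL, Rantanen, Hyttinen and Järvisalo [7] introduced the *preferred vertex order* as part of their branch-and-bound algorithm. Their main theorem states that every equivalence class of decomposable DAGs has a member respecting this order. Their proof, the only one we know of, repairs one violation at a time by re-rooting part of a clique tree, and then shows that the repairs terminate.

In this work, we construct the required DAG directly by the *maximum cardinality search* (MCS) of Tarjan and Yannakakis [8]. Graph searches are a standard way of orienting chordal graphs without immoralities. Hauser and Bühlmann [5] use lexicographic breadth-first search for this purpose, and Wienöbst et al. [12] use MCS. Searches on chordal graphs with a fixed tie-breaking order are studied by Krowiorz and Scheffler [6]. Thonmay and Morse [9] consider MCS with smallest-index tie-breaking, as well as the stability of MCS when neighbor counts change by one.

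Our proof has two parts. The first is the observation that smallest-index tie-breaking enforces the preferred vertex order. The second is a short proof that MCS creates no immoralities (Lemma 1). That fact is due to Tarjan and Yannakakis [8], but it carries the difficulty of the theorem, so we prove it from the definitions. Our argument combines the classical device of deleting a simplicial vertex [4] with a special case of the known fact that MCS finishes one maximal clique before starting another [1, 2]. We are not aware of an earlier proof of the lemma along these lines.

## 2 Decomposable DAGs

All graphs are finite. For a DAG $G=(V,E)$ with $V=\{v_1,\dots,v_n\}$, we write $\mathrm{pa}_G(v)$ for the set of parents of $v$. A *sink* is a vertex without children; every nonempty DAG has one. The *skeleton* of $G$ is the undirected graph obtained by ignoring edge directions. A *clique* is a possibly empty set of pairwise adjacent vertices.

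An *immorality* consists of two nonadjacent vertices and a common child. A DAG is *decomposable* if it has no immorality, that is, if every parent set is a clique of the skeleton. Deleting a vertex preserves this property.

Two DAGs are *equivalent* if they have the same skeleton and the same immoralities. This is the usual graphical form of Markov equivalence [11]. For decomposable DAGs, it just means having the same skeleton.

**Definition 1** ([7]). *An ordered decomposable DAG is a triple $(V,E,\pi)$, where $(V,E)$ is a decomposable DAG and $\pi$ is a permutation of $\{1,\dots,n\}$ such that every edge points forward in the list $v_{\pi(1)},\dots,v_{\pi(n)}$.*

## 3 Symmetry Breaking by Maximum Cardinality Search

We first state the theorem and then describe the construction behind it.

### 3.1 The Preferred Vertex Order

**Definition 2** ([7]). *In an ordered decomposable DAG $G$, a pair $(v_i,v_j)$ violates the preferred vertex order when*

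1. $i>j$,
2. $\mathrm{pa}_G(v_i)\subseteq \mathrm{pa}_G(v_j)$, *and*
3. *$G$ has a directed path from $v_i$ to $v_j$.*

The following is Theorem 1 of [7]. It guarantees that a search may discard every DAG containing a violation and still reach every chordal Markov network. The complete proof is in Appendix A.

**Theorem 1.** *Every ordered decomposable DAG $G=(V,E,\pi)$ is equivalent to an ordered decomposable DAG $G'=(V,E',\pi')$ in which no pair of vertices violates the preferred vertex order.*

The proof shows slightly more. No pair in the constructed $G'$ is a violation even if condition 3 is weakened to "$v_i$ precedes $v_j$ in $\pi'$".

### 3.2 Constructing the Equivalent DAG

Algorithm 1 computes $G'$ from the skeleton of $G$. With one counter per vertex, it takes $\mathcal O(n^2)$ time. It always lists $v_1$ first, so $v_1$ is a source of $G'$, as the search in [7] requires.

---

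**Algorithm 1** Orienting the skeleton $H$ by maximum cardinality search.

1. Start with an empty list.
2. While some vertex is unlisted, append an unlisted vertex with the most listed neighbors in $H$. Break ties in favor of the smallest index.
3. Let $\pi'$ be the order of the list, and obtain $E'$ by directing every edge of $H$ from its earlier end to its later end.
4. Return $G'=(V,E',\pi')$.

---

For example, let $G$ have the edges $v_1\to v_4$, $v_1\to v_3$, $v_4\to v_3$ and $v_4\to v_2$. The pair $(v_4,v_3)$ is a violation. After Algorithm 1 lists $v_1$, the vertices $v_3$ and $v_4$ are tied, and $v_3$ wins. The final order is $v_1,v_3,v_4,v_2$, which reverses the edge between $v_3$ and $v_4$ and leaves no violation.

## 4 Comparison with Earlier Proofs

The proof in [7] builds a directed clique tree from $G$ and checks the clique tree axioms. Given a violation, it re-roots a subtree, checks the running intersection property again, and converts the new tree back into an ordered DAG. It then shows that the vertex order has decreased lexicographically, so that the repairs must eventually stop. The present proof needs none of these steps. It works on the skeleton alone, where a violation would be a tie that the larger index had won.

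One could also combine our tie-breaking observation with the classical correctness proof of MCS [8]; see also [1] and [13, Proposition 15.34]. That route first shows that the skeleton is chordal. It then derives an exchange property of MCS orders and applies it in an extremal argument about chordless paths. Lemma 1 replaces these three steps with one induction. The given DAG supplies a sink, and deleting this sink from an MCS order leaves an MCS order. The definition of chordality by cycles is never needed.

## 5 Conclusions

The preferred vertex order can be enforced by the tie-breaking rule of maximum cardinality search. This gives an elementary proof of the theorem of Rantanen, Hyttinen and Järvisalo at full strength. It also gives an explicit violation-free representative of each equivalence class, computable in quadratic time.

## A Proofs

The proof of Theorem 1 uses one definition and one lemma, and no outside results.

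**Definition 3.** *Suppose that the vertices of an undirected graph $H$ are listed one at a time. At each moment, the* count *of an unlisted vertex is the number of its listed neighbors. The list is an* MCS order *of $H$ if each step lists a vertex of largest count, with ties broken arbitrarily. We write $P(v)$ for the set of neighbors of $v$ that precede $v$.*

**Lemma 1.** *Let $H$ be the skeleton of a decomposable DAG $G$. In any MCS order of $H$, every set $P(v)$ is a clique.*

*Proof.* We use induction on the number of vertices, the empty graph being trivial. Let $s$ be a sink of $G$. Its neighbors are its parents, so $s$ and its neighbors form a clique $K$. Let $R=K\setminus P(s)$, which consists of $s$ and its later neighbors.

Consider the moment just before $s$ is listed. Every vertex of $R$ is adjacent to all of $P(s)$, and no count exceeds $|P(s)|$. Hence every vertex of $R$ has exactly $P(s)$ as its set of listed neighbors. Listing $s$ adds one to the counts in $R\setminus\{s\}$ and changes no other count. After this step,

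> $(*)$ the unlisted vertices of $R$ have equal counts, strictly larger than the count of any unlisted vertex outside $R$.

While $R$ has unlisted vertices, $(*)$ forces the next vertex to come from $R$. Listing it adds one to every remaining count in the clique $R$ and at most one to any other count, so $(*)$ persists. Thus $R$ is listed consecutively. For $v\in R$ we get $P(v)\subseteq P(s)\cup R=K$, so $P(v)$ is a clique.

Now delete $s$ from both $H$ and the list. The counts at the steps before and after the block $R$ are unchanged. At the steps that list $R\setminus\{s\}$, the counts in $R$ drop by one and the others are unchanged, so by $(*)$ the chosen vertex still has a largest count. We therefore have an MCS order of $H-s$, the skeleton of the decomposable DAG $G-s$. For $v\notin R$, the set $P(v)$ does not contain $s$. It is thus unaffected by the deletion, and is a clique by induction. $\square$

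*Proof of Theorem 1.* Let $G'=(V,E',\pi')$ be the output of Algorithm 1 on the skeleton of $G$. All its edges point forward in the MCS order $\pi'$, and its parent sets are the sets $P(v)$, which are cliques by Lemma 1. So $G'$ is an ordered decomposable DAG. It has the same skeleton as $G$, and is therefore equivalent to $G$.

Suppose that $v_i$ precedes $v_j$ and $P(v_i)\subseteq P(v_j)$. When $v_i$ was chosen, the largest count was $|P(v_i)|$, and $v_j$ was unlisted and adjacent to all of $P(v_i)$. The two vertices were therefore tied, and the tie-breaking rule gives $i<j$. Since a directed path can only lead from an earlier vertex to a later one, no pair violates the preferred vertex order in $G'$. $\square$
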